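# Optimal variance estimation based on the spectrum of lagged differences: sharp conditions for oscillating regression functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Lin and Yu showed that a lagged second-order differenced estimator of the error variance is asymptotically normal with optimal variance when the regression function has a bounded second derivative. We obtain this limit law, with a new estimator, for regression functions that oscillate with arbitrary amplitudes and frequencies. The design is equidistant, and the errors are independent and identically distributed with an unknown law and a finite fourth moment. With suitable tuning, the limit law holds uniformly when the regression function is a trend from a Hölder ball of exponent above $1/4$ plus any sum of $o(\sqrt n)$ sinusoids. The order $o(\sqrt n)$ is necessary, even for normal errors. This is a special case of a necessary and sufficient condition for classes that also contain modulated oscillations and solutions of unknown differential inequalities. A version that needs no knowledge of the class works under a condition stronger by a logarithmic factor.

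## 1 Introduction

We observe
$$Y_i=m(i/n)+\epsilon_i\qquad(i=1,\dots,n),\tag{1}$$
where $m$ is unknown and the errors are independent and identically distributed with mean zero, variance $\sigma^2>0$ and $\gamma_4=\mathrm E\epsilon_1^4/\sigma^4<\infty$. An estimator of $\sigma^2$ is called efficient if
$$\sqrt n\,(\hat\sigma^2/\sigma^2-1)\xrightarrow{d}N(0,\gamma_4-1).\tag{2}$$
This is the limit law of the unobservable average $\tilde\sigma^2=n^{-1}\sum_i\epsilon_i^2$.

The fixed-order differenced estimators of Rice (1984), Gasser et al. (1986) and Hall et al. (1990) are not efficient. Efficiency can be reached by smoothing (Hall and Marron 1990) or by combining many lags (Tong and Wang 2005; Tong et al. 2013). Wang, Lin and Yu (2017) combined lagged second-order differences to reduce the bias caused by strong oscillation of $m$. Their main result, Theorem 4, gives (2) when $m''$ is bounded. Higher-order constructions are due to Wang and Yu (2017) and Dai et al. (2017). The critical role of Hölder exponent $1/4$ is known from Wang et al. (2008). Rates for Hölder regression functions under random design were obtained by Shen et al. (2020), Aronow and Lopatto (2026) and Dobriban et al. (2026).

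All of these results require smoothness of $m$, and no fixed choice of differences removes the problem of oscillation. Let $\theta_i=a\cos(\omega i+\varphi)$, with $\omega$ and $\varphi$ independent and uniform on $[0,2\pi]$. Then $\mathrm E\,\theta\theta^T=a^2I/2$. Hence every estimator $Y^TDY$, with $D$ nonrandom and $\operatorname{tr}D=1$, has bias at least $a^2/2$ at some single sinusoid of amplitude $a$.

Three other lines of work are close to ours.

- For normal noise and an $s$-sparse mean vector, Comminges et al. (2021) found the minimax rate $\max\{n^{-1/2},\,s/[n(1+\log_+(s^2/n))]\}$ for $\sigma^2$. After an orthogonal transformation this covers sinusoids at the Fourier frequencies, and it shows a transition at $s\asymp\sqrt n$. That reduction needs both normal errors and frequencies on the grid.
- Recovery of a signal obeying an unknown differential inequality or recurrence was studied by Goldenshluger and Nemirovski (1997) and Ostrovskii (2024), among others. For a recurrence of order $s$ and normal noise, the latter obtains average squared error of order $\sigma^2s/n$ up to logarithmic factors.
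- Estimating noise from eigenvalues goes back to Pisarenko (1973); see also Bhaskar et al. (2013). For matrices with independent noise entries, Gavish and Donoho (2014) use a calibrated median singular value, and Passemier et al. (2017) prove a central limit theorem for a bias-corrected estimator.

In this paper we show that an M-estimator computed from the eigenvalues of a matrix of lagged differences satisfies (2) under sharp conditions on the mean. It tolerates a rough trend together with $o(\sqrt n)$ sinusoids. Their amplitudes need not be bounded, their frequencies need not be separated or lie on a grid, and the error law is unknown. No logarithmic factor is lost. The general condition is given in Theorem 4.

Section 2 defines the estimator and states the main results. Section 3 treats the choice of tuning parameters, and Section 4 discusses the scope of the results. The proofs are in Appendices 1–5.

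## 2 Main results

Write $\theta=(m(i/n))_{i=1}^n$. In asymptotic statements $m$ and $\sigma$ may depend on $n$, while the law of $\epsilon_1/\sigma$ is fixed. Constants $C$ depend only on $\gamma_4$.

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_j$ is the $\ell_j$ norm of the singular values, and $\langle\cdot,\cdot\rangle$ is the trace inner product. We write $\Lambda^\circ$ for $\Lambda$ with its diagonal set to zero.

### 2.1 The matrix of lagged differences

Choose integers $8\le k\le L\le n/2$, and put $N=n-L+1$ and $\lambda=L/N$. For $y\in\mathbb R^n$ define the windows $y_{[j]}=(y_j,\dots,y_{j+L-1})^T$ and the $L\times N$ matrix
$$H(y)=N^{-1/2}\,(y_{[1]},\dots,y_{[N]}).$$

Split $\{1,\dots,L\}$ into consecutive blocks of length $k$, the last possibly shorter. Let $\mathcal V_0\subset\mathbb R^L$ consist of the vectors that are affine on each block. Its orthogonal complement is spanned by the second-order differences $(\tfrac12,-1,\tfrac12)$ inside the blocks. Let the columns of the $L\times p$ matrix $U$ be an orthonormal basis of this complement. Then $L-p\le4L/k\le L/2$. Define
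$$X(y)=U^TH(y),\qquad S(y)=X(y)X(y)^T,\qquad O(y)=U^T\{H(y)H(y)^T\}^\circ U .$$

If $\xi$ is a unit eigenvector of $S(Y)$ and $d=U\xi$, the corresponding eigenvalue is
$$\frac1N\sum_{j=1}^N\Big(\sum_{a=1}^Ld_aY_{j+a-1}\Big)^2,\qquad\text{where }\sum_ad_a^2=1,\quad\sum_ad_a=\sum_aa\,d_a=0 .$$
Each eigenvalue is thus a differenced estimator whose difference sequence is chosen by the data. A sinusoid changes $X(Y)$ by a matrix of rank at most two, whatever its amplitude and frequency. We therefore combine the eigenvalues through a bounded score.

### 2.2 Estimation methodology

Choose $\tau\ge1$ such that $h=\tau\sqrt\lambda\le1$. For symmetric $p\times p$ matrices $W$ put
$$\Psi(W)=\frac hp\operatorname{tr}\arctan(W/h),\qquad c_0=\mathrm E\,\Psi(O(Z)),\quad Z\sim N(0,I_n).$$
The constant $c_0$ depends only on $(n,L,k,\tau)$. The proposed estimator is
$$\hat\sigma^2=\inf\{v>0:\ \Psi(S(Y)/v-I)\le c_0\}.\tag{3}$$
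It is scale equivariant, and Appendix 1 shows that it is finite. Given $c_0$, it requires one eigenvalue decomposition and a monotone search in $v$.

Although $c_0$ is computed from normal variables, the next lemma shows that it serves for every error law with a finite fourth moment.

**Lemma 1** *Let $\sigma=1$. Let $R$ be a nonrandom $p\times N$ matrix with $\|R\|\le1$, and put $\rho=\|R\|_2^2/p$ and*
$$W(y)=O(y)+X(y)R^T+RX(y)^T.$$
*Then*
$$\mathrm E\{\Psi(W(\epsilon))-c_0\}^2\le C\Big(\frac{\tau^{-2}+k^{-1}+\rho}{n}+\frac{\rho^2}{\tau^4}\Big).$$

Let $\mu_1\ge\dots\ge\mu_p$ be the eigenvalues of $S(\theta/\sigma)$, and set
$$b=\frac1p\sum_{j=1}^p\min(h,\mu_j),\qquad\alpha=\tau^{-2}+h^2+k^{-1}.$$

**Theorem 2** *For every $\theta\in\mathbb R^n$ and $0<x\le1$,*
$$\Pr\{\sqrt n(\hat\sigma^2-\tilde\sigma^2)<-x\sigma^2\}\le C\alpha/x^2.\tag{4}$$
*If in addition $100\sqrt n\,b\le x$, then*
$$\Pr\{\sqrt n(\hat\sigma^2-\tilde\sigma^2)>x\sigma^2\}\le C\alpha/x^2.\tag{5}$$

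*Remark 1* Inequality (4) makes no assumption on the regression function. This is the basis of the selection rule in Section 3. Theorem 2 also remains valid when $c_0$ is replaced by $\Psi(O(Z))$ for one simulated vector $Z$, with $\inf\emptyset=\infty$. Only event (d) in Appendix 2 involves $c_0$, and Lemma 1 with $R=0$ controls the replacement.

### 2.3 Asymptotic results

We decompose the mean into a trend and an oscillating part. The trend belongs to
$$\mathcal G(A)=\Big\{g\in\mathbb R^n:\ \sum_{i=2}^{n-1}(g_{i-1}-2g_i+g_{i+1})^2\le A\sqrt n\Big\}.$$
Functions are identified with their values on the design. A bounded second derivative gives $A=O(n^{-7/2})$, bounded variation gives $A=O(n^{-1/2})$, and Hölder exponent $a\le1$ gives $A=O(n^{1/2-2a})$.

The oscillating part belongs to a class $\mathcal H(s,\beta,B)$. A vector $w$ is in this class if, for every $1\le L\le n/2$, some subspace $\mathcal V\subset\mathbb R^L$ of dimension at most $s$ satisfies
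$$\frac1{LN}\sum_{j=1}^N\operatorname{dist}^2(w_{[j]},\mathcal V)\le B^2(L/n)^{2\beta}.\tag{6}$$
Ordinary smoothness gives (6) with $\mathcal V$ a space of polynomials. Here $\mathcal V$ is unknown and may depend on $w$.

**Lemma 3** *Let $\beta>0$ and $r=\lceil\beta\rceil$.*

1. *Every solution of a real linear recurrence $w_{i+s}=\sum_{l=0}^{s-1}a_lw_{i+l}$ lies in $\mathcal H(s,\beta,0)$. In particular, every sum of $q$ sinusoids lies in $\mathcal H(2q,\beta,0)$.*
2. *Let $w(x)=\sum_{j=1}^q\operatorname{Re}\{a_j(x)e^{\mathrm i\omega_jx}\}$, where $\omega_j\in\mathbb R$ and $|a_j^{(r-1)}(x)-a_j^{(r-1)}(x')|\le B_j|x-x'|^{\beta-r+1}$. Then $w\in\mathcal H(2rq,\beta,\sum_jB_j)$.*
3. *If $w\in C^r[0,1]$ and $|P(d/dx)w|\le B$ for some monic real polynomial $P$ of degree $r$, then $w\in\mathcal H(r,r,B)$.*
4. *Let $w(x)=\sum_{|l|<n/2}z_le^{2\pi\mathrm ilx}$ be real. If $\sum_l\operatorname{dist}(2\pi l,\Omega)^{2\beta}|z_l|^2\le B^2/2$ for a finite nonempty set $\Omega=-\Omega\subset\mathbb R$, then $w\in\mathcal H(r|\Omega|,\beta,B)$.*

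**Theorem 4** *Fix $\beta>0$. Let $A_n,B_n\ge0$, let $s_n\ge\lceil\beta\rceil$ be integers, and put*
$$\Theta_n=\mathcal G(A_n)+\mathcal H(s_n,\beta,B_n),\qquad\delta_n=\frac{s_n^2}{n}\max\big\{1,(nB_n^4)^{1/(4\beta)}\big\}.$$

1. *Suppose that $A_n+\delta_n\to0$. For large $n$ take*
$$L=\lceil s_n^2\delta_n^{-1/2}\rceil,\qquad k=\lceil(A_n+\delta_n)^{-1/8}\rceil,\qquad\tau=\delta_n^{-1/8}.$$
*Along every sequence with $\theta/\sigma\in\Theta_n$, the estimator (3) satisfies*
$$\sqrt n\,(\hat\sigma^2-\tilde\sigma^2)/\sigma^2\xrightarrow{p}0,\qquad\sqrt n\,(\hat\sigma^2/\sigma^2-1)\xrightarrow{d}N(0,\gamma_4-1).$$
2. *Suppose that $A_n+\delta_n\not\to0$ and the errors are normal. Then no sequence of estimators satisfies (2) along every sequence with $\theta/\sigma\in\Theta_n$ and $\sigma\to1$.*

**Corollary 5** *Let $A_n\to0$, and consider all regression functions*
$$m(x)=g(x)+\sum_{j=1}^{q_n}a_j\cos(\omega_jx+\varphi_j),\qquad g/\sigma\in\mathcal G(A_n),\quad a_j,\omega_j,\varphi_j\in\mathbb R .$$
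*If $q_n=o(\sqrt n)$, the estimator (3) can be tuned so that (2) holds along every sequence in this class. Otherwise, for normal errors, no estimator has this property.*

*Remark 2* The assumption of Wang, Lin and Yu (2017) is covered by $q_n=0$ and $A_n=O(n^{-7/2})$. For fixed $B_n=B>0$, the condition $\delta_n\to0$ reads
$$s_n=o\big(n^{1/2-1/(8\beta)}\big).$$
This boundary connects the classical condition $\beta>1/4$, for bounded $s_n$, with the order $\sqrt n$ for exact sinusoids. For bounded $s_n$ and varying $B_n$, the condition is $B_n=o(n^{\beta-1/4})$. For example, (2) is attainable when $\sup|m''+a_1m'+a_0m|=o(\sigma n^{7/4})$ for some unknown real $a_0,a_1$, which may depend on $n$ arbitrarily.

## 3 Choice of the tuning parameters

The tuning in Theorem 4 uses $s_n$, $A_n$ and $\delta_n$. By (4), a window length that does not suit the mean can only cause overestimation, up to a negligible error. This suggests taking a minimum over $L$.

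Set $\tau=\log n$ and $k=\lceil\log^2n\rceil$. Let $\mathcal L$ be the set of powers of two in $[k,\,n/\log^3n]$, and let $\hat\sigma_L^2$ be the estimator (3) with window length $L$. For large $n$ define
$$\hat\sigma_*^2=\min_{L\in\mathcal L}\hat\sigma_L^2 .$$

**Theorem 6** *In the setting of Theorem 4, suppose that $(A_n+\delta_n)\log^8n\to0$. Then both conclusions of Theorem 4(1) hold for $\hat\sigma_*^2$.*

## 4 Discussion

The efficient limit law depends on how well the windows of the mean can be approximated by a space of low dimension. That space need not be known, and it need not consist of smooth functions. Theorem 4 determines exactly how large its dimension may be for the classes $\Theta_n$.

The results concern equidistant designs and first-order efficiency. They do not assert optimality of the second-order term of the mean square error, and we have not studied small-sample performance numerically. We do not know whether a logarithmic factor is needed in Theorem 6.

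## Appendix 1: Proof of Lemma 1

**Properties of $\Psi$.** For symmetric $W$ and $V$,
$$\frac d{dz}\Psi(W+zV)=\frac1p\operatorname{tr}\big[V\{I+(W+zV)^2/h^2\}^{-1}\big]=\frac1p\operatorname{Im}\operatorname{tr}(QV),\tag{7}$$
where $Q=\{(W+zV)/h-\mathrm iI\}^{-1}$. Since $\|Q\|\le1$ and $dQ/dz=-QVQ/h$, Hölder's inequality gives
$$\Big|\frac{d^j}{dz^j}\Psi(W+zV)\Big|\le\frac{(j-1)!\,\|V\|_j^j}{p\,h^{j-1}}\qquad(j=1,2,3).\tag{8}$$

**Moment bounds.** Let $y$ have independent coordinates with mean zero, variance one and fourth moments at most $\kappa=\max(\gamma_4,3)$. Write $H=H(y)=\sum_{t=1}^ny_tJ_t$. The matrices $J_t$ have disjoint supports. Each has at most one nonzero entry, equal to $N^{-1/2}$, in any row or column. Therefore
$$\sum_tJ_tJ_t^T=I,\qquad\sum_tJ_t^TJ_t=\lambda I,\qquad\sum_t\langle J_t,\Lambda\rangle^2\le\lambda\|\Lambda\|_2^2\tag{9}$$
for every $L\times N$ matrix $\Lambda$.

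Put $O_0=(HH^T)^\circ$. Products $y_iy_j$ over distinct unordered pairs with $i\ne j$ are orthonormal. Thus $\mathrm E\{(O_0)_{aa''}(O_0)_{a''a'}\}$ lies in $[0,1/N]$, and it vanishes unless $a=a'$ or $a''=(a+a')/2$. The row sums of $\mathrm EO_0^2$ are therefore at most $2\lambda$. Since $O(y)^2\preceq U^TO_0^2U$,
$$\mathrm E\,O(y)^2\preceq2\lambda I.\tag{10}$$

In particular, $\mathrm EO(Z)=0$ and $|\arctan z-z|\le z^2/3$ give
$$|c_0|\le\frac{2\lambda}{3h}\le\frac{2h}3<\frac{\pi h}4\le-\Psi(-I).$$
So the set in (3) contains all large $v$, and $\hat\sigma^2$ is finite.

Next write
$$\Gamma(y)=X(y)R^T+RX(y)^T=\sum_ty_tK_t,\qquad K_t=U^TJ_tR^T+RJ_t^TU.$$
By (9), (10) and $\rho\le1$,
$$\|K_t\|\le2h,\qquad\mathrm E\|\Gamma(y)\|_2^2=\sum_t\|K_t\|_2^2\le4\lambda p\rho,\qquad\mathrm E\|W(y)\|_2^2\le12\lambda p.\tag{11}$$

The matrix $W(y)$ is affine in each $y_t$, with derivative
$$V_t=U^T(T_t+T_t^T)U+K_t,\qquad T_t=(J_tH^T)^\circ .$$
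For $a\ne a'$, the $(a,a')$ entry of $T_t$ is $y_{t-a+a'}/N$ if $1\le t-a+1\le N$, and zero otherwise. Hence $V_t$ does not involve $y_t$.

A diagonal entry of $T_tT_t^T$ has second moment at most $\kappa L^2/N^4$. An off-diagonal entry is $N^{-2}$ times a sum of at most $L$ orthonormal products, so its second moment is at most $L/N^4$. Thus $\mathrm E\|T_t\|_4^4\le(\kappa+1)L^3/N^4$. By Hölder's inequality,
$$\mathrm E\|T_t\|_3^3\le CL^{5/2}/N^3,\qquad\mathrm E\|T_t\|_2^4\le C\lambda^4.\tag{12}$$

Below, $f(y)=\Psi(W(y))$. We repeatedly use $p\ge L/2$, $N\ge n/2$ and $\lambda/h\le\tau^{-2}$.

**The expectation.** We use Lindeberg's replacement method, as applied to spectral statistics by Chatterjee (2006). Replace $\epsilon_t$ by $Z_t$ one coordinate at a time, and expand $f$ to second order about $y_t=0$. The expectations of the Taylor polynomials agree. Bounding the remainders by (8), (11) and (12) gives
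$$|\mathrm Ef(\epsilon)-\mathrm Ef(Z)|\le\frac C{ph^2}\Big(\frac{nL^{5/2}}{N^3}+h\lambda p\rho\Big)\le C\Big(\frac1{\tau\sqrt n}+\frac\rho{\tau^2}\Big).\tag{13}$$

Now expand $\Psi(O(Z)+z\Gamma(Z))$ about $z=0$. The linear term is odd in $Z$ and has mean zero. By (8) and (11),
$$|\mathrm Ef(Z)-c_0|\le\frac{\mathrm E\|\Gamma(Z)\|_2^2}{2ph}\le\frac{2\rho}{\tau^2}.\tag{14}$$

**The variance.** Let $\epsilon^{(t)}$ be $\epsilon$ with coordinate $t$ set to zero. The Efron–Stein inequality (Boucheron et al. 2013, Theorem 3.1) gives
$$\operatorname{Var}f(\epsilon)\le\sum_t\mathrm E\{f(\epsilon)-f(\epsilon^{(t)})\}^2.$$
The variable $\zeta_t=\|V_t\|_2^2/(ph)$ is independent of $\epsilon_t$, and it bounds $|\partial_t^2f|$ for all values of coordinate $t$. Hence
$$|f(\epsilon)-f(\epsilon^{(t)})|\le|\epsilon_t|\,|\partial_tf(\epsilon^{(t)})|+\epsilon_t^2\zeta_t/2,\qquad|\partial_tf(\epsilon^{(t)})|\le|\partial_tf(\epsilon)|+|\epsilon_t|\zeta_t .$$
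Square the first inequality, take expectations using independence, and then apply the second. This yields
$$\operatorname{Var}f(\epsilon)\le4\sum_t\mathrm E\{\partial_tf(\epsilon)\}^2+C\sum_t\mathrm E\zeta_t^2.\tag{15}$$
By (11) and (12),
$$\sum_t\mathrm E\zeta_t^2\le C\,\frac{n\lambda^4+(\lambda p\rho)^2}{p^2h^2}\le C\Big(\frac1{n\tau^2}+\frac{\rho^2}{\tau^4}\Big).\tag{16}$$

It remains to bound the gradient. Evaluate all matrices at $y=\epsilon$, and put
$$G=W^2(h^2I+W^2)^{-1},\qquad P_0=I-UU^T.$$
From (7) and $\operatorname{tr}T_t=0$,
$$\partial_tf=\frac1p\langle I-G,V_t\rangle=\frac2p\big\langle J_t,\ U(I-G)R-P_0^\circ H-(UGU^T)^\circ H\big\rangle .$$
Thus (9) gives
$$\sum_t(\partial_tf)^2\le\frac{12\lambda}{p^2}\big\{p\rho+\|P_0^\circ H\|_2^2+\|(UGU^T)^\circ H\|_2^2\big\}.\tag{17}$$
Since $\mathrm EHH^T=I$, we have $\mathrm E\|P_0^\circ H\|_2^2\le\|P_0\|_2^2\le4L/k$.

For the last term in (17), note that $\nu=2\tilde\sigma^2$ bounds every diagonal entry of $HH^T$. Treating the diagonal of $UGU^T$ separately, we obtain
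$$\|(UGU^T)^\circ H\|_2\le\|GX\|_2+\sqrt\nu\,\|G\|_2\le\|G(X+R)\|_2+(1+\sqrt\nu)\|G\|_2 .$$
Moreover $(X+R)(X+R)^T\preceq(\nu+1)I+W$. Consequently
$$\|(UGU^T)^\circ H\|_2^2\le C\big\{(1+\nu)\|G\|_2^2+|\operatorname{tr}(G^2W)|\big\}.$$

Comparing eigenvalues and using $h\le1$, both $\|G\|_2^2$ and $|\operatorname{tr}(G^2W)|$ are at most $\|W\|_2^2/h^2$. Also
$$\nu\|G\|_2^2\le4\|G\|_2^2+p(\nu-4)_+,\qquad\mathrm E(\nu-4)_+\le2\,\mathrm E(\tilde\sigma^2-1)^2\le2\kappa/n .$$
Since $\tau^2\le n$, (11) now gives $\mathrm E\|(UGU^T)^\circ H\|_2^2\le Cp/\tau^2$. The expectation of (17) is therefore at most $C(\rho+k^{-1}+\tau^{-2})/n$. Together with (13)–(16), this proves the lemma. ∎

## Appendix 2: Proof of Theorem 2

**Deterministic inequalities.** By (7), $\Psi$ is nondecreasing in the semidefinite order. We also have
$$|\Psi(W+V)-\Psi(W)|\le p^{-1}\min\{\|V\|_1,\ \pi h\operatorname{rank}V\},\tag{18}$$
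$$|\Psi(W/v)-\Psi(W)|\le h|v-1|\qquad(|v-1|\le1/2).\tag{19}$$
The first bound in (18) follows from (8). The second holds because, by interlacing, the two eigenvalue counting functions differ by at most $\operatorname{rank}V$, and $\arctan$ has total variation $\pi$. Inequality (19) follows from $|\partial_v\arctan(z/v)|\le1/(2v)$.

Suppose next that $0\preceq P\preceq(3h/2)I$ and $\operatorname{tr}(PW^2)\le h^2\operatorname{tr}P$. Then
$$\Psi(W+P)-\Psi(W)\ge\frac{\operatorname{tr}P}{8p},\qquad\Psi(W)-\Psi(W-P)\ge\frac{\operatorname{tr}P}{8p}.\tag{20}$$
Indeed, $\|(W+zP)P^{1/2}\|_2^2\le(5h/2)^2\operatorname{tr}P$ for $|z|\le1$. Apply Jensen's inequality to $t\mapsto(1+t)^{-1}$ in an eigenbasis of $W+zP$, with weights proportional to the diagonal entries of $P$ in that basis. It shows that the derivative (7) in direction $P$ is at least $\operatorname{tr}P/(8p)$.

**Decomposition.** By equivariance take $\sigma=1$. Put $\eta=1/100$ and $u=x/\sqrt n$, so that $u\le h$. We may assume $h\le\eta$, since otherwise the theorem is trivial for large $C$.

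Use the singular value decomposition to write $X(\theta)=M+R$, where $M$ contains exactly the singular values exceeding $\sqrt h$. Let $q=\operatorname{rank}M$, and let $\Pi$ be the orthogonal projection onto the row space of $M$. With $\rho=\|R\|_2^2/p$,
$$RM^T=0,\qquad\|R\|^2\le h,\qquad b=hq/p+\rho .$$
Define $D=\frac12\min\{S(\theta),h\}$ by functional calculus, and put $P=D+uI$. Then
$$\operatorname{tr}D=pb/2,\qquad0\preceq D\preceq(h/2)I,\qquad D\preceq RR^T+\tfrac12MM^T .$$

Write $X=X(\epsilon)$, let $W=W(\epsilon)$ be as in Lemma 1, and set
$$\Delta=U^T\operatorname{diag}\{H(\epsilon)H(\epsilon)^T\}U-\tilde\sigma^2I.$$
Then
$$S(Y)=\tilde\sigma^2I+\Delta+W+RR^T+(MM^T+XM^T+MX^T).\tag{21}$$
The matrix in parentheses has rank at most $2q$. Since $(M+2X\Pi)(M+2X\Pi)^T\succeq0$, we also have
$$S(Y)\succeq\tilde\sigma^2I+\Delta+W+D-2X\Pi X^T.\tag{22}$$

**A good event.** With probability at least $1-C\alpha/x^2$, all of the following hold:

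- (a) $|\tilde\sigma^2-1|\le\eta u/h$ and $\|\Delta\|_1/p\le\eta u$;
- (b) $\operatorname{tr}W^2\le h^2p$ and $\operatorname{tr}(PW^2)\le h^2\operatorname{tr}P$;
- (c) $\operatorname{tr}(X\Pi X^T)/p\le\eta b$;
- (d) $|\Psi(W)-c_0|\le\eta(u+b)$.

For (a), a diagonal entry of $H(\epsilon)H(\epsilon)^T-\tilde\sigma^2I$ has mean zero and variance $(\gamma_4-1)(N^{-1}-n^{-1})\le Ch^2/n$. Hence $\mathrm E(\|\Delta\|_1/p)^2\le Ch^2/n$. By Chebyshev's inequality, (a) fails with probability at most $Ch^2/x^2$.

For (b), (10) and (11) give $\mathrm E\operatorname{tr}W^2\le12\lambda p$ and
$$\mathrm E\operatorname{tr}(DW^2)\le4\lambda\operatorname{tr}D+h\,\mathrm E\|\Gamma(\epsilon)\|_2^2\le12\lambda\operatorname{tr}D .$$
For (c), (9) gives $\mathrm E\operatorname{tr}(X\Pi X^T)/p\le\lambda q/p\le b/\tau^2$. If $b=0$, then (c) holds surely. By Markov's inequality, (b) and (c) fail with probability at most $C/\tau^2$.

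Finally, Lemma 1 and $\rho\le b$ bound the failure probability of (d) by
$$C\Big(\frac{\tau^{-2}+k^{-1}}{x^2}+\frac1{x\sqrt n}+\frac1{\tau^4}\Big).$$
This is at most $C\alpha/x^2$, because $\alpha\ge2h/\tau\ge n^{-1/2}$.

**Conclusion.** Work on the good event. The function $F(v)=\Psi(S(Y)/v-I)$ is nonincreasing. For $v=\tilde\sigma^2\pm u$ we have $|v-1|\le2\eta u/h\le2\eta$. Thus $1/v\le2$, and the bound in (19) is at most $2\eta u$.

By (22) and (18)–(20),
$$F(\tilde\sigma^2-u)\ge\Psi(W+P)-4\eta(u+b)\ge c_0+\frac{u+b/2}8-5\eta(u+b)>c_0 .$$
Hence $\hat\sigma^2\ge\tilde\sigma^2-u$, which proves (4).

Similarly, use (21) and (18)–(20), now with $uI$ in place of $P$:
$$F(\tilde\sigma^2+u)\le\Psi(W-uI)+4\eta u+2\rho+\frac{2\pi hq}p\le c_0-\Big(\frac18-5\eta\Big)u+(2\pi+\eta)b .$$
The right side is below $c_0$ when $b\le u/100$. Then $\hat\sigma^2\le\tilde\sigma^2+u$, which proves (5). ∎

## Appendix 3: Proof of Lemma 3

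*Part 1.* All windows solve the same recurrence, whose solution space has dimension at most $s$. A sum of $q$ sinusoids satisfies the recurrence with characteristic polynomial $\prod_j\{z^2-2z\cos(\omega_j/n)+1\}$.

*Part 2.* Expand each $a_j$ to degree $r-1$ at the left end of the window. The total remainder is at most $(L/n)^\beta\sum_jB_j$ in each coordinate. The approximation lies in the span of the real and imaginary parts of the vectors $(t^le^{\mathrm i\omega_jt/n})_{t=0}^{L-1}$, where $0\le l<r$ and $1\le j\le q$. This space does not depend on the window.

*Part 3.* On an interval of length $\ell$, the equation $f'-zf=g$ has a solution with $\sup|f|\le\ell\sup|g|$. To obtain it, integrate from the left end if $\operatorname{Re}z\le0$ and from the right end otherwise. Apply this to the $r$ roots of $P$ in turn and take real parts. On each window we get a function $f$ with $P(d/dx)f=P(d/dx)w$ and $|f|\le B(L/n)^r$. The difference $w-f$ lies in the kernel of $P(d/dx)$, which is translation invariant and has dimension $r$.

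*Part 4.* Let $\mathcal V$ be the complex span of the vectors $(t^je^{\mathrm i\omega t/n})_{t=0}^{L-1}$, where $0\le j<r$ and $\omega\in\Omega$. It is closed under conjugation, so it is the complexification of a real space of dimension at most $r|\Omega|$.

Put $v_l=(e^{2\pi\mathrm ilt/n})_{t=0}^{L-1}$ and $d_l=\operatorname{dist}(2\pi l,\Omega)$. Taylor's formula gives
$$\operatorname{dist}^2(v_l,\mathcal V)\le L\min\{1,(d_lL/n)^{2r}\}\le L(d_lL/n)^{2\beta}.$$
Extend $w$ periodically. By Parseval's identity,
$$\sum_{j=1}^n\operatorname{dist}^2(w_{[j]},\mathcal V)=n\sum_l|z_l|^2\operatorname{dist}^2(v_l,\mathcal V).$$
Since $n\le2N$, (6) follows. ∎

## Appendix 4: Proofs of Theorem 4 and Corollary 5

We omit the index $n$ from $A$, $B$, $s$ and $\delta$.

**Sufficiency.** Let $\theta/\sigma=g+w$ with $g\in\mathcal G(A)$ and $w\in\mathcal H(s,\beta,B)$. On a block of at most $k$ consecutive points, numbered from one,
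$$g_j-g_1-(j-1)(g_2-g_1)=\sum_{i=2}^{j-1}(j-i)(g_{i-1}-2g_i+g_{i+1}).$$
The squared distance of this block from the affine vectors is thus at most $k^4$ times its sum of squared second differences. Each second difference occurs in at most $L$ windows, so
$$\|X(g)\|_2^2\le Lk^4A\sqrt n/N.$$

By (6), $X(w)$ is within squared Frobenius distance $LB^2(L/n)^{2\beta}$ of a matrix of rank at most $s$. The sum $\sum_{j>s}\mu_j$ is the least such squared distance for $X(g+w)$. Since $pb\le hs+\sum_{j>s}\mu_j$, we obtain
$$\sqrt n\,b\le\frac{3\tau s}{\sqrt L}+8k^4A+4\Big\{(nB^4)^{1/(4\beta)}\frac Ln\Big\}^{2\beta}.\tag{23}$$

For the stated tuning and large $n$, we have $8\le k\le L\le2n\delta^{1/2}\le n/2$ and $h^2\le4\delta^{1/4}\le1$. The parameters are therefore admissible, and $\alpha\to0$. By (23),
$$\sqrt n\,b\le3\delta^{1/8}+128(A+\delta)^{1/2}+4(4\delta)^\beta\to0 .$$
Theorem 2 gives the first conclusion. The central limit theorem for $\tilde\sigma^2$ gives the second.

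**Necessity.** Suppose that estimators $T_n$ satisfy (2) along all the stated sequences. Let $\mathbb P_\theta=N(\theta,I_n)$.

We use the converse part of Lemma 8.14 in van der Vaart (1998). In a model that is differentiable in quadratic mean with nonsingular information, a regular estimator with the efficient normal limit is asymptotically linear with the efficient influence function. Taking $\theta=0$ and $\sigma^2=1+t/\sqrt n$, $t\in\mathbb R$, shows that $T_n$ is such an estimator in the model $N(0,\sigma^2)$ at $\sigma^2=1$. Hence
$$\sqrt n\,(T_n-n^{-1}|Y|^2)\to0\quad\text{in }\mathbb P_0\text{-probability}.\tag{24}$$

Along a subsequence we shall construct priors on $\Theta_n$ whose mixtures $\bar{\mathbb P}$ satisfy, for a fixed $\eta>0$,
$$|\theta|^2=\eta\sqrt n\ \text{ surely},\qquad\int(d\bar{\mathbb P}/d\mathbb P_0)^2\,d\mathbb P_0\le2.\tag{25}$$
By the Cauchy–Schwarz inequality, (24) then holds under $\bar{\mathbb P}$ as well. Under $\bar{\mathbb P}$,
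$$\sqrt n\,(n^{-1}|Y|^2-1)=\sqrt n\,(\tilde\sigma^2-1)+2n^{-1/2}\theta^T\epsilon+\eta\xrightarrow{d}N(\eta,2).$$
So $\sqrt n(T_n-1)$ tends to $N(\eta,2)$ under $\bar{\mathbb P}$. But convergence along every sequence makes its distribution function converge to that of $N(0,2)$ uniformly over $\theta\in\Theta_n$, and hence under $\bar{\mathbb P}$. This is a contradiction.

The prior is a block version of the random-sign priors used in signal detection (see Baraud 2002). Take positive integers $q,d$ with $c_1n\le q^2d\le n/3$, where $c_1>0$ is fixed. The vectors
$$\phi_l=\sqrt{2/n}\,\big(\cos(2\pi li/n)\big)_{i=1}^n\qquad(1\le l\le q^2d)$$
are orthonormal. Divide their indices into the bands $\{jd+1,\dots,jd+d\}$, $0\le j<q^2$, and arrange the bands in $q$ groups of $q$. Choose one band uniformly from each group, independently. With independent uniform signs $\xi_l$, put
$$\theta=a\sum_{l\text{ in a chosen band}}\xi_l\phi_l,\qquad a^2=\frac{\eta\sqrt n}{qd}.$$
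Then $|\theta|^2=\eta\sqrt n$, and $da^4\le1$ if $\eta^2\le c_1$.

The number $\chi$ of bands common to two independent draws $\theta,\theta'$ is binomial with parameters $(q,1/q)$. The integral in (25) equals
$$\mathrm E\,e^{\theta^T\theta'}=\mathrm E(\cosh a^2)^{d\chi}\le\mathrm E\,e^{\chi/2}\le\exp(e^{1/2}-1)<2 .$$

It remains to place the prior in $\Theta_n$. Since $A+\delta\not\to0$, one of the following cases holds along a subsequence, for some $c\in(0,1)$.

*Case 1: $A\ge c$.* Take $q=1$ and $d=\lfloor n/3\rfloor$. The sum of squared second differences of $\theta$ is at most $16|\theta|^2$. So $\theta\in\mathcal G(A)$ if $\eta\le c/16$.

*Case 2: $s^2\ge cn$.* Take $d=1$ and $q=\lfloor\sqrt{cn}/2\rfloor$. Then $\theta$ is a sum of $q\le s/2$ sinusoids, and Lemma 3(1) applies.

*Case 3: $s^2/n\to0$ and $(s^2/n)(nB^4)^{1/(4\beta)}\ge c$.* With $r=\lceil\beta\rceil$, take
$$q=\max\{1,\lfloor s/(2r)\rfloor\},\qquad d=\lfloor n/(3q^2)\rfloor .$$
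Let $\Omega$ consist of the points $\pm2\pi jd$ for the chosen bands $j$. Then $r|\Omega|\le s$. For $q=1$ this holds because $\Omega=\{0\}$.

Since $q\ge s/(4r)$, we have $d^{2\beta}\le c_2\sqrt n\,B^2$, where $c_2$ depends only on $c$ and $\beta$. The weighted sum in Lemma 3(4) is at most
$$(2\pi d)^{2\beta}\eta/\sqrt n\le(2\pi)^{2\beta}c_2\,\eta B^2 .$$
This is at most $B^2/2$ for small fixed $\eta$, so $\theta\in\mathcal H(s,\beta,B)$. Theorem 4 is proved.

**The corollary.** For sufficiency, apply Theorem 4 with $\beta=1$, $B=0$ and $s=\max(1,2q_n)$. If $q_n\ne o(\sqrt n)$, Case 2 holds along a subsequence. Its prior is supported on sums of at most $q_n$ sinusoids, so the same contradiction follows. ∎

## Appendix 5: Proof of Theorem 6

For large $n$ all the parameter choices are admissible. Let $\alpha_L$ be the value of $\alpha$ at window length $L$. The set $\mathcal L$ has $O(\log n)$ elements, and their sum is at most $2n/\log^3n$. Hence $\sum_{L\in\mathcal L}\alpha_L=O(1/\log n)$. By (4) and the union bound, for each fixed $x\in(0,1]$,
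$$\Pr\{\sqrt n(\hat\sigma_*^2-\tilde\sigma^2)<-x\sigma^2\}\to0 .$$

For the other direction, choose a power of two $L$ with $s_n^2\log^3n\le L\le2s_n^2\log^3n$. Then
$$\frac Ln\max\{1,(nB_n^4)^{1/(4\beta)}\}\le2\delta_n\log^3n=o(\log^{-5}n),$$
so $L\in\mathcal L$ for large $n$. Also $\tau s_n/\sqrt L\le(\log n)^{-1/2}$ and $k^4A_n\to0$. By (23), $\sqrt n\,b\to0$ at this window length. Since $\hat\sigma_*^2\le\hat\sigma_L^2$, (5) gives
$$\Pr\{\sqrt n(\hat\sigma_*^2-\tilde\sigma^2)>x\sigma^2\}\to0 .$$
The central limit theorem for $\tilde\sigma^2$ completes the proof. ∎
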